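\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A Square-Root Law for Greedy Selection\\ in Parallel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a parallel best-response method on $N$ blocks can converge if it may only update blocks whose residual is at least a fraction $\sigma$ of the largest one. Under diminishing step-sizes, the best worst-case convergence exponent, relative to that of the full update, is exactly $2/(1+\sqrt{1+\sigma^2(N-1)})$. A deterministic, memoryless rule attains it, in Jacobi and Gauss-Jacobi schemes, also at regular solutions of nonsmooth and nonconvex problems. The usual rule, which updates every eligible block, has worst-case exponent of exact order $1/(1+\sigma^2N)$. Thus leaving out some eligible blocks reduces the worst-case slowdown from order $N$ to order $\sqrt N$, and no rule reduces it further.
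\end{abstract}

\section{Introduction}

Many problems in sparse estimation, learning and signal processing take the form
\begin{equation}\label{prob}
\min_{x\in X_1\times\dots\times X_N}\; F(x)+\sum_{i=1}^N g_i(x_i),
\end{equation}
with $F$ smooth and each $g_i$ convex. In the framework of Facchinei, Scutari and Sagratella \cite{FSS}, each block has a best response, defined by a convex subproblem. At every iteration some of the blocks move toward their best responses in parallel. The selection rule used in their experiments measures the distance $E_i$ of block $i$ from its best response and updates all blocks with
\begin{equation}\label{elig}
E_i\ \ge\ \sigma\max_j E_j ,
\end{equation}
where $\sigma=0.5$. We call such blocks \emph{eligible}.

Condition \eqref{elig} makes every update comparable in size to a Gauss-Southwell update. It also limits parallelism, since at times a single block is eligible. Accordingly, the guarantees we know for greedy rules are weaker than those for the full update by a factor that grows at least linearly in $N$ in the worst case. Section \ref{sec:rel} discusses them.

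In this paper we treat \eqref{elig} as a constraint and ask: \emph{which of the eligible blocks should be updated, and how fast can the best choice be?} One would expect that, to save iterations, it is best to update all of them. This is false. We prove that:
i) a simple rule that discards some eligible blocks is slower than the guarantee for the full update by a factor of at most
\[
\tfrac12\Big(1+\sqrt{1+\sigma^2(N-1)}\Big);
\]
ii) no rule respecting \eqref{elig} guarantees a smaller factor, even with unlimited memory and full knowledge of the problem;
iii) updating all eligible blocks loses a factor of exact order $1+\sigma^2(N-1)$; and
iv) if blocks may be damped individually, the square-root order holds nonasymptotically, without small step-sizes.
For $\sigma=0.5$ and $N=10^4$, the guaranteed factor drops from about $2500$ to about $25.5$.

The rule in i) was proposed by Khirirat, Magn\'usson, Aytekin and Johansson \cite{CAT} as a way to compress gradients. Its square-root rate and its optimality appear to be new.

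Section \ref{sec:def} gives the setting and Section \ref{sec:main} the results. Section \ref{sec:ex} treats special cases, Section \ref{sec:rel} compares with earlier work, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Problem Definition}\label{sec:def}

Let $N\ge2$, let each $X_i$ be closed and convex, and put $X=X_1\times\dots\times X_N$. The best response of block $i$ at $x$ is
\[
\widehat x_i(x)=\argmin_{z\in X_i}\ \{\widetilde F_i(z;x)+g_i(z)\}.
\]
Here $\widetilde F_i(\cdot\,;x)$ is a strongly convex approximant whose gradient at $x_i$ is $\nabla_{x_i}F(x)$. The \emph{linearized} approximant with weight $\tau$ is $\nabla_{x_i}F(x)^T(z-x_i)+\frac\tau2\|z-x_i\|^2$.

The \emph{residual} is $r(x)=\widehat x(x)-x$. Its zeros are the stationary points of \eqref{prob}. For a set $S$ of blocks, $r_S$ is $r$ with the blocks outside $S$ set to zero. The norm $\|\cdot\|$ is Euclidean.

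\smallskip\noindent\textbf{Assumptions.} We fix $\sigma\in(0,1)$ and a stationary point $x^*$, and assume the following.
\begin{itemize}
\item[(A1)] $r$ is Lipschitz on $X$, with constant $L$.
\item[(A2)] The step-sizes satisfy $\gamma^k\in(0,1]$, $\gamma^k\to0$, and $t_k\triangleq\sum_{j<k}\gamma^j\to\infty$.
\item[(A3)] For some $\mu>0$ and all $x,y\in X$ near $x^*$,
\[(r(x)-r(y))^T(x-y)\le-\mu\|x-y\|^2 .\]
\end{itemize}
A1 and A2 hold in the setting of \cite[Th.~1 and Prop.~8]{FSS}. A3 is a local regularity condition, verified for several classes in Section \ref{sec:ex}.

Our lower bounds hold already in the \emph{model case}. There the problem is unconstrained, all $g_i$ vanish, $F$ is $\mu$-strongly convex with Lipschitz gradient, and the approximants are linearized with $\tau=1$. Thus $r=-\nabla F$.

\smallskip\noindent\textbf{Measuring speed.} The \emph{convergence exponent} of a run is
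\[
\Lambda\triangleq\liminf_{k\to\infty}\frac{-\log\|x^k-x^*\|}{t_k}.
\]
If all blocks are updated at every iteration, A3 gives $\Lambda\ge\mu$ for runs converging to $x^*$, and this is sharp for quadratics. The worst-case value of $\Lambda/\mu$ therefore measures what selection costs in iterations.

\section{Main Results}\label{sec:main}

We work with the Gauss-Jacobi scheme with selection of \cite[Algorithm 3]{FSS}, with exact subproblem solutions. Write $r^k=r(x^k)$, $E_i^k=\|r_i^k\|$, $M^k=\max_iE_i^k$, and
\[
\T^k=\{i:\ E_i^k\ge\sigma M^k\}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Gauss-Jacobi with $\sigma$-Greedy Selection}
\smallskip\hrule\smallskip
\noindent\textbf{Data}: $x^0\in X$, $\{\gamma^k\}$, and a partition $I_1,\dots,I_P$ of the blocks among $P$ processors. Set $k=0$.

\noindent\texttt{(S.1)}: Choose $S^k\subseteq\T^k$.

\noindent\texttt{(S.2)}: In parallel, each processor $p$ takes a copy $y$ of $x^k$ and performs $y_i\leftarrow y_i+\gamma^kr_i(y)$ for each $i\in S^k\cap I_p$ in turn. It returns $x_i^{k+1}=y_i$ for $i\in I_p$.

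\noindent\texttt{(S.3)}: Increase $k$ by one and repeat.
\smallskip\hrule\medskip

With one block per processor this is the Jacobi scheme FLEXA of \cite{FSS}. We call any way of carrying out (S.1) a \emph{$\sigma$-greedy rule}. The \emph{threshold rule} is $S^k=\T^k$.

\smallskip\noindent\textbf{The ratio rule:} Put $c=\sigma^{-2}-1$ and choose
\begin{equation}\label{ratio}
S^k\in\argmax_{S\ne\emptyset}\ \frac{\sum_{i\in S}(E_i^k)^2}{|S|+c},
\end{equation}
breaking ties arbitrarily. For $\sigma=0.5$ the denominator is $|S|+3$. A maximizer is found by sorting the $E_i^k$ and scanning the partial sums. Lemma \ref{lem:norm} shows that it lies in $\T^k$ and contains every block with $E_i^k=M^k$. So the rule is $\sigma$-greedy, and it also meets the selection requirement of \cite{FSS}.

Define
\begin{equation}\label{lambda}
\lambda\triangleq\frac{2}{1+\sqrt{1+\sigma^2(N-1)}},
\end{equation}
the positive root of $\sigma^2(N-1)\lambda^2=4(1-\lambda)$.

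\begin{theorem}\label{th:upper}
Under A1--A3, let $\{x^k\}$ be generated by Algorithm 1 with the ratio rule and any partition. If $x^*$ is a limit point of $\{x^k\}$, then $x^k\to x^*$ and $\Lambda\ge\lambda\mu$.
\end{theorem}
\begin{proof} See Appendix \ref{app:upper}.\end{proof}

\noindent\textbf{Optimality:} The constant $\lambda$ cannot be improved for any $N$ or $\sigma$. A single family of quadratics limits all rules at once.

\begin{theorem}\label{th:lower}
Consider the model case with scalar blocks $x_0,\dots,x_{N-1}$ and
\begin{equation}\label{star}
F(x)=\frac\mu2\|x\|^2+\frac18\sum_{i=1}^{N-1}\Big(x_i-\frac{\sigma\lambda}{2}\,x_0\Big)^2 .
\end{equation}
Given $\varepsilon>0$, the following holds for all sufficiently small $\mu>0$. If all entries of $r(x^0)$ are positive, then $\Lambda\le(\lambda+\varepsilon)\mu$ for every sequence of sets $S^k\subseteq\T^k$, every partition, and all step-sizes satisfying A2.
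\end{theorem}
\begin{proof} See Appendix \ref{app:lower}.\end{proof}

Together, the two theorems give the exact minimax value
\begin{equation}\label{minimax}
\max_{\sigma\text{-greedy rules}}\ \inf\ \frac{\Lambda}{\mu}
=\frac{2}{1+\sqrt{1+\sigma^2(N-1)}} .
\end{equation}
The infimum is over problems in the model case and starting points. (In the model case the ratio rule always converges; see the start of Appendix \ref{app:thr}.)

\smallskip\noindent\textbf{Updating all eligible blocks:} At any given point the threshold rule selects a superset of the blocks in \eqref{ratio}. In the model case it therefore has at least as large a first-order decrease of $F$. Over a whole run it can be far slower.

\begin{theorem}\label{th:thr}
Consider the threshold rule in the model case.

\noindent(a) Under A2, every run has $\Lambda\ge\mu/(1+\sigma^2(N-1))$.

\noindent(b) For each $\bar\sigma\in(0,1)$ there is a constant $C$ with the following property. For all $\sigma\le\bar\sigma$ and $N\geq 2$ there are a quadratic in $N$ scalar blocks, with least Hessian eigenvalue $\mu>0$, and a starting point such that the Jacobi scheme has
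\[
\Lambda\le\frac{C\mu}{1+\sigma^2(N-1)}
\]
for every sequence $\gamma^k\in(0,1]$ with $\sum_k\gamma^k=\infty$.
\end{theorem}
\begin{proof} See Appendix \ref{app:thr}.\end{proof}

\begin{remark}[On the source of the gain]
A one-step descent estimate cannot separate the two rules. If one residual has norm $1$ and the others have norm slightly below $\sigma$, both rules update a single block. Both then capture only about a fraction $1/(1+\sigma^2(N-1))$ of $\|r\|^2$. The threshold rule can spend nearly all its time in similarly poor states, because brief updates of many blocks keep restoring one large residual. Under the ratio rule, the maximum in \eqref{ratio} decreases in the small-step limit, which rules out such cycles. In the extremal case of the proof, one block is updated at every iteration and each other block in a fraction $\lambda/2$ of them.
\end{remark}

\begin{remark}[On the scope of the results]
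These are worst-case, asymptotic statements about iterations. They do not say that the ratio rule wins on every instance. The quadratic in Theorem \ref{th:thr}(b) is ill-conditioned, its starting point is special, and $C$ is large. There is thus no conflict with the experiments in \cite{FSS}.
\end{remark}

\section{Examples and Special Cases}\label{sec:ex}

\noindent\textbf{On the choice of the step-size.} The rule $\gamma^k=\gamma^{k-1}(1-\vartheta\gamma^{k-1})$ of \cite{FSS} gives $1/\gamma^k-1/\gamma^{k-1}\to\vartheta$, so $t_k\sim\vartheta^{-1}\log k$. Theorem \ref{th:upper} then reads
\[
\|x^k-x^*\|\le k^{-\lambda\mu/\vartheta+o(1)} .
\]
The selection rule therefore affects the power of $k$ itself.

\smallskip\noindent\textbf{On block-dependent damping.} The ratio rule relies on small steps, which let it slow a block down by updating it intermittently. One can instead damp each block directly. Let $\psi^k\ge0$ be the unique solution of
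\[
\Big(\sum_i(E_i^k-\psi)_+^2\Big)^{1/2}=(\sigma^{-1}-1)\,\psi .
\]
Leave the blocks with $E_i^k\le\psi^k$ unchanged, and for the others set
\begin{equation}\label{soft}
x_i^{k+1}=x_i^k+(1-\psi^k/E_i^k)\,r_i^k .
\end{equation}

\begin{proposition}\label{pr:soft}
Suppose that $\widehat x$ is a contraction on $X$ with factor $1-\mu$. Then \eqref{soft} moves only eligible blocks, and for all $k$
\[
M^k\le\frac1\sigma\Big(1-\frac{(1-\sigma)\,\mu}{1-\sigma+\sigma\sqrt N}\Big)^kM^0 .
\]
\end{proposition}
\begin{proof} See Appendix \ref{app:soft}.\end{proof}

For fixed $\sigma$ the order $\sqrt N$ is again optimal, as the end of Appendix \ref{app:lower} shows. We next give three classes satisfying A3.

\smallskip\noindent\textbf{Example \#1: Strongly convex composite problems.} Let $F$ be $\mu_F$-strongly convex with $L_F$-Lipschitz gradient on the whole space. Use linearized approximants with $\tau\ge L_F$. Then $\widehat x$ is a gradient step followed by a nonexpansive proximal map, so it contracts with factor $1-\mu_F/\tau$. Both A3 and Proposition \ref{pr:soft} hold with $\mu=\mu_F/\tau$, for arbitrary $g_i$ and $X_i$.

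\smallskip\noindent\textbf{Example \#2: LASSO and nonconvex $\ell_1$ problems.} Consider an unconstrained problem with an $\ell_1$ penalty and linearized approximants. Let $F$ be $C^2$ near $x^*$, with Hessian $H$ at $x^*$. Let $I$ be the support of $x^*$ and $J$ its complement. Assume strict complementarity and $H_{II}\succ0$. Then $r$ is $C^1$ near $x^*$ and
\[
-r'(x^*)=\begin{pmatrix}H_{II}/\tau&H_{IJ}/\tau\\0&\mathrm{Id}\end{pmatrix}.
\]
The symmetric part is positive definite, and A3 holds, whenever $4\tau\,\mathrm{Id}\succ H_{JI}H_{II}^{-1}H_{IJ}$. This is true for all large $\tau$, and for $\tau>L_F/4$ if $F$ is convex. LASSO problems with fewer rows than columns are included.

\smallskip\noindent\textbf{Example \#3: Exact block minimization.} Let $F$ be quadratic with Hessian $H\succ0$, with no constraints and all $g_i=0$. Exact block minimization with proximal weights $\tau_i$ gives $r=-D^{-1}\nabla F$, where $D$ is block diagonal with $D_i=H_{ii}+\tau_i\mathrm{Id}$. In the variables $D_i^{1/2}x_i$, A3 holds with $\mu=\lambda_{\min}(D^{-1}H)$. So Theorem \ref{th:upper} applies with $E_i=\|D_i^{1/2}r_i\|$.

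\section{Related Works}\label{sec:rel}

\noindent\textbf{Greedy methods}: Selection by residual size is the Gauss-Southwell-r rule of Tseng and Yun \cite{TY}. For smooth problems the threshold rule appears in the work of Friedman and Popescu \cite{FP}. The paper \cite{FSS} proves stationarity of limit points and leaves the study of speed-up aside.

Rates for greedy rules are given in \cite{Nutini,NLS,KKSJ}. They use strong convexity constants in norms adapted to the rule. For single-coordinate updates, the relevant constant can be as small as $\mu/N$. Coleman \cite{Coleman} sharpens the bound for residual-weighted sampling by a concentration factor, which equals one for flat residuals. These analyses bound the decrease of the objective step by step. For the rules studied here, that method gives only Theorem \ref{th:thr}(a).

\smallskip\noindent\textbf{Adaptive sparsification}: The closest work is \cite{CAT}. It chooses the number of transmitted gradient entries so as to maximize guaranteed descent per unit of communication cost. With an affine cost, this is \eqref{ratio}. Its bounds depend on the fraction of $\|\nabla F\|^2$ captured at each step, which for \eqref{ratio} can be $(1+c)/(N+c)$. Theorem \ref{th:upper} replaces this fraction by $\lambda$, which is at least its square root, with no hypothesis on the distribution of the residuals.

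\smallskip\noindent\textbf{Techniques}: Passing from vanishing steps to a differential inclusion is standard \cite{BHS}. The decay of the Euclidean residual norm along a strongly monotone flow is classical \cite{Brezis}. That infinitesimal greedy steps keep several residuals tied is familiar from forward stagewise regression \cite{LARS}. The proof of Theorem \ref{th:upper} combines these ideas with a norm fitted to the constraint \eqref{elig}.

\section{Conclusions}\label{sec:con}

Updating only nearly maximal blocks has an unavoidable worst-case cost in iterations, given exactly by \eqref{minimax}. The ratio rule pays this cost and no more. The threshold rule pays, up to a constant, its square. We have not tested the rules numerically. We also leave open the best rate for a prescribed condition number, and the best rate for undamped updates with step-size one.

\appendices
\section{Intermediate Results}

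Every point $y$ produced in (S.2) lies in $X$ and satisfies $\|r(y)\|\le(1+L)^N\|r^k\|$, by A1. Hence $\|y-x^k\|=O(\gamma^k\|r^k\|)$. Using A1 again,
\begin{equation}\label{step}
x^{k+1}=x^k+\gamma^kr^k_{S^k}+O\big((\gamma^k)^2\|r^k\|\big).
\end{equation}

Define the norm
\[
\nu(r)\triangleq\max_{S\neq\emptyset}\ \|r_S\|/\sqrt{|S|+c}.
\]

\begin{lemma}\label{lem:norm}
Let $r\ne0$, $E_i=\|r_i\|$, $M=\max_iE_i$ and $\nu=\nu(r)$. Then
\begin{equation}\label{gauge}
\sum_i(E_i^2-\nu^2)_+=c\,\nu^2,\qquad \sigma M\le\nu<M .
\end{equation}
A set $S$ attains the maximum defining $\nu$ if and only if $\{i:E_i>\nu\}\subseteq S\subseteq\{i:E_i\ge\nu\}$.
\end{lemma}
\begin{proof}
For every $S$ we have $\sum_{i\in S}(E_i^2-\nu^2)\le c\nu^2$, with equality exactly for the maximizers. The left side is largest exactly for the sets described, which also gives the identity. Since $c\nu^2>0$, the identity implies $0<M^2-\nu^2\le c\nu^2$. Finally, $1+c=\sigma^{-2}$.
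\end{proof}

\begin{lemma}\label{lem:flow}
Let $\xi,\zeta$ be Lipschitz curves on $[0,1]$. Let $p_S\ge0$ be measurable functions, indexed by the nonempty sets of blocks, with $\sum_Sp_S=1$. Suppose that almost everywhere
\begin{enumerate}
\item[(i)] $\dot\xi=\sum_Sp_S\,\zeta_S$;
\item[(ii)] $p_S>0$ only if $S$ attains the maximum defining $\nu(\zeta)$;
\item[(iii)] $\dot\zeta^T\dot\xi\le-\mu\|\dot\xi\|^2$.
\end{enumerate}
Then $\nu(\zeta(1))\le e^{-\lambda\mu}\nu(\zeta(0))$.
\end{lemma}
\begin{proof}
Write $\nu(t)=\nu(\zeta(t))$, a Lipschitz function. Fix $t\in(0,1)$ at which (i)--(iii) hold and $\nu,\zeta$ are differentiable. It suffices to show $\dot\nu\le-\lambda\mu\nu$ at $t$. This is clear if $\nu(t)=0$, so let $\nu(t)>0$.

If $p_S(t)>0$, the nonnegative function $(|S|+c)\nu^2-\|\zeta_S\|^2$ vanishes at $t$. So does its derivative, and therefore
\[
(|S|+c)\,\nu\dot\nu=\zeta_S^T\dot\zeta .
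\]
Put $\theta_i=\sum_{S\ni i}p_S(t)$, so that $\dot\xi_i=\theta_i\zeta_i$. Averaging over $S$ and using (iii),
\[
\Big(c+\sum_i\theta_i\Big)\nu\dot\nu=\dot\xi^T\dot\zeta\le-\mu\sum_i\theta_i^2\|\zeta_i\|^2 .
\]
By Lemma \ref{lem:norm}, $\theta_i=1$ if $\|\zeta_i\|>\nu$, and $\theta_i=0$ if $\|\zeta_i\|<\nu$. Thus \eqref{gauge} gives $\sum_i\theta_i^2(\|\zeta_i\|^2-\nu^2)=c\nu^2$, and so
\[
-\frac{\dot\nu}{\nu}\ \ge\ \mu\,\frac{c+\sum_i\theta_i^2}{c+\sum_i\theta_i}.
\]
At least one $\theta_i$ equals $1$, by \eqref{gauge}. For the others use $\theta_i^2-\lambda\theta_i\ge-\lambda^2/4$. Then
\[
c+\sum_i\theta_i^2-\lambda\Big(c+\sum_i\theta_i\Big)\ge\frac{1-\lambda}{\sigma^2}-\frac{(N-1)\lambda^2}{4}=0 .
\]
Hence $-\dot\nu/\nu\ge\lambda\mu$.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

If some $r^k$ vanishes, the sequence is eventually constant and there is nothing to prove. Otherwise, let $k^+$ be the first index with $t_{k^+}\ge t_k+1$. By \eqref{step} and A1, $\|r^{j+1}\|\le(1+O(\gamma^j))\|r^j\|$. So there is $C_1$ such that, for $k\le j\le k^+$,
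\begin{equation}\label{window}
\|r^j\|\le C_1\nu(r^k),\quad\|x^{j+1}-x^j\|\le C_1\gamma^j\nu(r^k).
\end{equation}

Fix $\varepsilon\in(0,\lambda\mu)$. We claim that
\begin{equation}\label{contract}
\nu(r^{k^+})\le e^{-\lambda\mu+\varepsilon}\,\nu(r^k)
\end{equation}
whenever $k$ is large enough and $x^k$ is close enough to $x^*$.

Suppose not. Then \eqref{contract} fails along a subsequence with $k\to\infty$ and $x^k\to x^*$. Let $\xi^k$ and $\zeta^k$ be the piecewise linear curves whose values at time $t_j-t_k$ are $(x^j-x^k)/\nu(r^k)$ and $r^j/\nu(r^k)$. On $[t_j-t_k,t_{j+1}-t_k)$ let $p_S^k$ be $1$ if $S^j=S$ and $0$ otherwise.

By \eqref{window} and A1 the curves are uniformly bounded and uniformly Lipschitz. Along a further subsequence they converge uniformly on $[0,1]$ to $\xi,\zeta$, and $p_S^k\to p_S$ weak-$*$ in $L^\infty$. The mesh tends to zero by A2.

We check the hypotheses of Lemma \ref{lem:flow}. Summing \eqref{step} and passing to the limit gives (i). The function $d_S(r)=(|S|+c)\nu(r)^2-\|r_S\|^2$ is continuous, nonnegative and homogeneous, and $d_{S^j}(r^j)=0$. Hence $\int_0^1p_S\,d_S(\zeta)\,dt=0$, which gives (ii). By \eqref{window} all the iterates involved tend to $x^*$, so A3 yields
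\[
(\zeta(t)-\zeta(t'))^T(\xi(t)-\xi(t'))\le-\mu\|\xi(t)-\xi(t')\|^2 .
\]
Letting $t'\to t$ gives (iii). Therefore $\nu(r^{k^+})/\nu(r^k)\to\nu(\zeta(1))\le e^{-\lambda\mu}$, a contradiction. This proves the claim.

Since $x^*$ is a limit point, there are arbitrarily large $k$ for which $\|x^k-x^*\|$ and $\nu(r^k)$ are arbitrarily small. Start from such a $k$ and apply \eqref{contract} on successive windows. By \eqref{window}, the distance traveled is at most $2C_1\nu(r^k)/(1-e^{-\lambda\mu+\varepsilon})$. So by induction the iterates never leave the neighborhood where \eqref{contract} and A3 hold.

It follows that $\|r^j\|=O(e^{-(\lambda\mu-\varepsilon)m})$ in the $m$-th window. The window lengths tend to $1$, and $\mu\|x^j-x^*\|\le\|r^j\|$ by A3. Thus $x^j\to x^*$ and $\Lambda\ge\lambda\mu-\varepsilon$. Let $\varepsilon\to0$.\hfill$\square$

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

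Put $n=N-1$ and $\beta=\sigma\lambda/2$, so that $n\beta^2=1-\lambda$. Let $\mu\le1/4$ and
\[
a=\mu+n\beta^2/4,\qquad b=\beta/4,\qquad d=\mu+1/4 .
\]
With $z=-x$, the residuals of \eqref{star} are
\[
r_0=az_0-b\sum_{i\ge1}z_i,\qquad r_i=dz_i-bz_0\quad(i\ge1).
\]
The Hessian has least eigenvalue $\mu$ and norm at most $1$. Writing $\bar r=\frac1n\sum_{i\ge1}r_i$, we have
\begin{equation}\label{z0}
z_0=\frac{dr_0+bn\bar r}{\Delta},\quad\Delta\triangleq ad-nb^2=\frac\mu4(2-\lambda+4\mu).
\end{equation}

\emph{Step 1: all residuals stay positive and comparable.} Suppose $r^k>0$. Increasing one variable does not decrease any other residual. So every update in (S.2) is an increase, by $\gamma^k\tilde r_i$, where $\tilde r_i\ge r_i^k$ is the residual seen by the processor. Since $a,d\le1/2$, we get $r_i^{k+1}\ge\tilde r_i/2\ge r_i^k/2$ for $i\in S^k$. For $i\notin S^k$ we get $r_i^{k+1}\ge r_i^k$. Thus $r^k>0$ for all $k$.

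By \eqref{z0} and $z_i=(r_i+bz_0)/d$, the vector $z^k$ is positive. It is also entrywise nonincreasing. Hence, for $j\le k$,
\[
\|r^k\|\le\|z^k\|\le\|z^j\|\le\|r^j\|/\mu .
\]
If $j<k$ is the last iteration that updated $i$, then $r_i^k\ge\sigma M^j/2$. If there is none, $r_i^k\ge r_i^0$. So the quantities $r_i^k$, $z_0^k$ and $\|x^k\|$ are within constant factors of one another, uniformly in $k$ and in the step-sizes.

\emph{Step 2: block $0$ is slow on average.} Let $\theta_i^k$ be the indicator of $i\in S^k$. Put $s^k=\sum_{i\ge1}\theta_i^k$ and $y^k=\theta_0^kr_0^k/\bar r^k$. Selected blocks satisfy $r_i^k\ge\sigma r_0^k$, and $\sum_{i\ge1}1/r_i^k\ge n/\bar r^k$. So \eqref{step} and Step 1 give
\begin{align*}
\log(r_0^{k+1}/r_0^k)&\ge\gamma^k(-a+\sigma b\,s^k)-O((\gamma^k)^2),\\
\sum_{i\ge1}\log(r_i^{k+1}/r_i^k)&\ge\gamma^k(-d\,s^k+bn\,y^k)-O((\gamma^k)^2).
\end{align*}
In the combination $\Phi=d\log r_0+\sigma b\sum_{i\ge1}\log r_i$ the term $s^k$ cancels:
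\[
\Phi^{k+1}-\Phi^k\ge\gamma^k(\sigma nb^2y^k-ad)-O((\gamma^k)^2).
\]
Now $\Phi^k$ is bounded above and $\sum_{j<k}(\gamma^j)^2=o(t_k)$. Therefore
\[
\limsup_{k}\frac1{t_k}\sum_{j<k}\gamma^jy^j\le Y\triangleq\frac{ad}{\sigma nb^2}.
\]

\emph{Step 3: conclusion.} Let $f(y)=\Delta y/(dy+bn)$, which is increasing and concave. By \eqref{step} and \eqref{z0},
\[
\log(z_0^k/z_0^{k+1})\le\gamma^kf(y^k)+O((\gamma^k)^2).
\]
Summing and applying Jensen's inequality gives $\Lambda\le f(Y)$. As $\mu\to0$ we have $Y\to1/\sigma$. Since $\sigma n\beta=2(1-\lambda)/\lambda$,
\[
\frac{f(Y)}{\mu}\to\frac{2-\lambda}{1+\sigma n\beta}=\lambda .
\]
This proves the theorem.\hfill$\square$

\smallskip
The same inequalities hold if the $\theta_i^k\in[0,1]$ are damping factors that vanish outside $\T^k$. Moreover, multiplying $F$ by a small constant is equivalent to multiplying all step-sizes by it. This makes the second-order terms arbitrarily small relative to $t_k$, even when $\gamma^k\equiv1$. So, for fixed $x^0$, a small multiple of \eqref{star} gives $\Lambda/\mu\le\lambda+2\varepsilon$ also for damped schemes such as \eqref{soft}, where $\mu$ now denotes the rescaled constant.

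\section{Proof of Theorem \ref{th:thr}}\label{app:thr}

\emph{Part (a).} Unselected blocks have $E_i^k<\sigma M^k$, so
\[
\|r^k\|^2\le(1+\sigma^2(N-1))\|r^k_{S^k}\|^2 .
\]
By \eqref{step}, $F(x^{k+1})\le F(x^k)-\gamma^k\|r^k_{S^k}\|^2+O((\gamma^k)^2\|r^k\|^2)$. The claim follows from
\[
\|r^k\|^2\ge2\mu(F(x^k)-F(x^*))\ge\mu^2\|x^k-x^*\|^2 .
\]
The ratio rule also satisfies the first inequality, as one sees by comparing $S^k$ with the full set in \eqref{ratio}. So it too converges in the model case.

\emph{Part (b).} We build a quadratic on which the threshold rule repeats a cycle of four stages. One stage is long, and a whole cycle makes little progress.

\subsection{The instance}
Put $\alpha=(1-\bar\sigma)/20$ and $\Gamma=20/\alpha$. Let $\delta>0$ be sufficiently small in terms of $\alpha$. Constants in $O(\cdot)$ below depend only on $\alpha$. Set $\eta=10\delta^{-5}/(\sigma^2N)$. If $\eta>\delta$, then $\sigma^2N$ is bounded, and $F=\|x\|^2/4$ with $x^0=e_1$ proves (b). So assume $\eta\le\delta$.

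Form five disjoint groups of variables, of sizes
\begin{gather*}
n_1=\Big\lceil\frac{\delta^{-4}}{\eta\sigma^2}\Big\rceil,\quad
n_2=\Big\lceil\frac{\delta^{-5}}{\eta\sigma^2}\Big\rceil,\quad
n_3=\Big\lceil\frac{\delta^{-3}}{\eta\sigma^2}\Big\rceil,\\
n_4=\lceil1/\eta\rceil,\qquad n_5=1 .
\end{gather*}
Each size is at most $N/5$. Let
\begin{gather*}
\kappa=(\sigma,\sigma,\sigma,1,1),\qquad m=(1,\delta,\delta^2,\delta^3,\delta^3),\\
\omega_j=\delta^3n_j\kappa_j^2/m_j,\qquad\epsilon=\delta/\omega_2 .
\end{gather*}
The $\omega_j$ will be the speeds of the groups. We have $\omega_5=1$ and $\omega_j\ge1/\eta$ for $j\le4$. In the list $\omega_2,\omega_3,\omega_1,\omega_4,\omega_5$, each term is at most $2\delta$ times the preceding one. Define
\[
B=\begin{pmatrix}
1&0&0&0&0\\
-\alpha&\alpha&0&0&0\\
\alpha&-2\alpha&\alpha&0&0\\
-\Gamma&0&0&1&0\\
-2&1&1&0&1
\end{pmatrix},
\]
together with $W=\diag(\eta,\delta/\alpha,\delta^2/\alpha,\delta^3,\delta^3)$, $K=B^TWB$ and $A=\diag(m)^{-1}K$. Note that $v\triangleq B^{-1}e_1=(1,1,1,\Gamma,0)^T$.

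Let $U_j$ be $\omega_j/\kappa_j$ times the mean of the variables in group $j$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each group and zero elsewhere. Take
\[
F(x)=\frac{\epsilon}{2\delta^3}\,U^TKU+\frac\epsilon2\|x-\Pi x\|^2 .
\]
On the range of $\Pi$, each variable in group $j$ has residual $\epsilon\kappa_j\rho_j$, where
\[
\rho=(h,p,q,s,w)^T\triangleq-AU .
\]
The Jacobi scheme preserves this subspace and selects whole groups. Call group $j$ \emph{active} when it is selected, and \emph{idle} otherwise. When it is active, $U_j$ increases by $\epsilon\gamma^k\omega_j\rho_j$.

The Hessian eigenvalues are $\epsilon$ and those of $\epsilon\diag(\omega)A$. The latter are positive, and
\[
\operatorname{tr}\big((\diag(\omega)A)^{-1}\big)=\sum_{j,l}\frac{m_j\,(B^{-1})_{jl}^2}{\omega_jW_{ll}} .
\]
This sum is bounded in terms of $\alpha$ and $\delta$ alone. Indeed, for $l=1$ we have $v_5=0$ and $\omega_j\eta\ge1$ for $j\le4$. Hence
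\begin{equation}\label{mu}
\mu\ge\epsilon/C_2,\qquad C_2=C_2(\bar\sigma).
\end{equation}

We measure progress by the linear functional
\[
\phi\triangleq-\eta U_1=\sum_jm_jv_j\rho_j=h+O(\delta\|\rho\|).
\]
The \emph{duration} of a set of iterations is the sum of $\epsilon\gamma^k$ over it. The iteration is positively homogeneous. Call a state \emph{ready} if $\phi>0$ and, after scaling to $\phi=1$,
\begin{gather*}
w\le p,\qquad|p-1|\le\alpha/10,\qquad|w-1|\le\alpha/10,\\
1-2.4\alpha\le q\le1-1.6\alpha,\qquad0\le s\le1-10\alpha .
\end{gather*}
Ready states exist because $A$ is invertible.

\begin{lemma}\label{lem:cycle}
From a ready state, the scheme reaches another ready state after finitely many iterations, of total duration at least $1/2$. Meanwhile $\phi$ stays above $1-3\eta$ times its initial value.
\end{lemma}

Starting from a ready state, the lemma gives $\phi^k\ge(1-3\eta)^{2\epsilon t_k+1}\phi^0$. Since $\phi$ is linear in $x$ and $x^*=0$, we get $\Lambda\le8\epsilon\eta$. By \eqref{mu} and the definition of $\eta$, this proves (b).

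\subsection{Proof of Lemma \ref{lem:cycle}}
Scale so that $\phi=1$ initially, and put $\ell=\max\{s,|w|\}$. If $U$ changes by $u$ over a stretch of consecutive iterations, the definition of $A$ gives
\begin{equation}\label{incr}
\begin{aligned}
\Delta h&=O(\delta\|u\|),\\
\Delta p&=\alpha(u_1-u_2)+O(\delta\|u\|),\\
\Delta q&=\alpha(2u_2-u_1-u_3)+O(\delta\|u\|),\\
\Delta s&=\Gamma u_1-u_4,\\
\Delta w&=2u_1-u_2-u_3-u_5 .
\end{aligned}
\end{equation}

We argue for as long as the following bounds hold: $h,p,q\in[1-4\alpha,1+4\alpha]$, $\ell\le1+4\alpha$, and $U_1$ has grown by at most $3$. The estimates below keep each of them with a margin independent of $\delta$, so none fails during the cycle. They have these consequences.
\begin{itemize}
\item One iteration changes $\rho$ by $O(\delta)$, and $s$ stays nonnegative.
\item On every stretch, $\|u\|=O(1)$, by solving the last four equations of \eqref{incr} for $u_2,\dots,u_5$. So all error terms are $O(\delta)$, and $h=1+O(\delta)$.
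\item Since $\sigma(1+4\alpha)\le1-16\alpha$, groups 1, 2, 3 are active exactly when $h\ge\ell$, $p\ge\ell$, $q\ge\ell$, respectively. Group 4 is active if $s\ge1-16\alpha$, and group 5 is active if $|w|\ge1-16\alpha$.
\item If one of the groups 2, 3, 1 is active, the first active one in this list \emph{dominates}: every other displacement in that iteration is $O(\delta)$ times its own.
\end{itemize}

\emph{Stage 1.} Group 2 is active and dominates. Thus $p-w$ increases and $s$ stays below $p$, so group 2 remains active until $p+w<0$. If $p_0,w_0$ are the initial values, this takes
\[
u_2=\frac{p_0+w_0}{1+\alpha}+O(\delta)\in[1.89,\,2.02].
\]
At that point $w=-p+O(\delta)$, and $p,q$ have values
\begin{gather*}
p_1\in[1-2.2\alpha,\,1-1.7\alpha],\\
q_1\in[1+1.3\alpha,\,1+2.5\alpha].
\end{gather*}

\emph{Stage 2.} Now group 2 is idle and group 3 dominates. So $p+w$ keeps decreasing, and group 2 stays idle. The stage ends when $q+w<0$, after $u_3\le q_1-p_1+O(\delta)\le0.24$. Then $q\ge1+1.05\alpha$ and $w=-q+O(\delta)$. In Stages 1 and 2, $s$ and $U_1$ change by $O(\delta)$.

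\emph{Stage 3.} This stage lasts while $-w>h$. Groups 1 and 2 are idle, group 5 is active, and $s$ does not increase.

If $q+w\ge0$, group 3 dominates and $q+w$ decreases. On a stretch where $q+w<0$, the value $w$ increases and $q$ changes by $O(\delta)$. Hence $q+w=O(\delta)$ throughout.

The stage is finite, because $u_5$ is bounded and $\sum\gamma^k=\infty$. At its end
\[
w=-1+O(\delta),\quad q=1+O(\delta),\quad p=p_1+O(\delta).
\]
The decrease of $q$ forces $u_3\ge1$, so $-u_5=\Delta w+u_3\ge1$. Since $\omega_5=1$ and $|w|\le2$, the duration is at least $1/2$.

\emph{Stage 4.} This stage lasts while group 2 is idle. With $u$ measured from its start,
\begin{equation}\label{pq}
\begin{aligned}
p&=p_1+\alpha u_1+O(\delta),\\
q&=1-\alpha(u_1+u_3)+O(\delta).
\end{aligned}
\end{equation}
We establish four facts.

(i) \emph{Upper bounds.} The level $\ell$ can rise only when group 1 or group 3 is active. Therefore $\ell\le1+O(\delta)$. As $p<\ell$, we get $u_1\le2.2+O(\delta)$.

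(ii) \emph{Short durations.} The displacements $u_1,u_4$ are nondecreasing and bounded, and $\omega_1,\omega_4\ge1/\delta$. So the iterations in which group 1 is active or $s\ge1-16\alpha$ have total duration $O(\delta)$. They include all iterations with $|w|\le h$. Group 5 thus moves by $O(\delta)$ in total while $|w|\le h$.

(iii) \emph{Lower bounds on $\ell$.} Call a maximal stretch in which group 1 is active a \emph{burst}. Outside bursts $\ell>h$, and each burst starts with $\ell=1+O(\delta)$. During a burst $s$ increases, and $u_1$ grows by at most $1/\Gamma+O(\delta)$. So a burst starting with $\ell=s$ keeps $\ell\ge1-O(\delta)$. A burst starting with $\ell=-w$ keeps
\[
-w\ge1-2/\Gamma-O(\delta)=1-\alpha/10-O(\delta).
\]
Hence $\ell\ge1-\alpha/10-O(\delta)$ until $w$ first becomes nonnegative. During this time, by \eqref{pq}, group 3 can be active only while $u_1+u_3\le0.1+O(\delta)$.

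By (ii) and \eqref{incr}, $w$ cannot pass from $-1+O(\delta)$ to $0$ unless $u_1\ge1/2-O(\delta)$. From then on $q\le1-\alpha/2+O(\delta)$. As long as group 3 is idle, $w$ stays nonnegative and increases during bursts, so $\ell\ge1-O(\delta)>q$. By induction, group 3 stays idle. Thus $u_3\le0.1+O(\delta)$ in the whole stage.

(iv) \emph{The final part.} Until $w$ first exceeds $h$, (ii) gives $u_5\le O(\delta)$, so $u_1\le1.05+O(\delta)$ by \eqref{incr}. Then $p\le1-0.65\alpha+O(\delta)<\ell$, so the stage cannot end earlier. Once $w$ has exceeded $h$, facts (i) and (ii) keep $w=1+O(\delta)$. Call this the final part of the stage.

The stage is finite. Indeed, $w$ changes sign at most once and $u_5$ is bounded, so the iterations with $|w|>h$ have finite duration. By (ii), so do the others.

At the end of the stage, $p\ge\ell\ge w$, and both $p$ and $w$ equal $1+O(\delta)$. By \eqref{pq}, $u_1\ge1.7-O(\delta)$, and $q=p_1-\alpha u_3+O(\delta)$ is within $O(\delta)$ of $[1-2.3\alpha,1-1.7\alpha]$.

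It remains to bound $s$. On any stretch in the final part, \eqref{incr} gives $2\Delta U_1=\Delta U_5+O(\delta)$. Since $U_1$ grows by at least $0.6$ in the final part, its duration is at least $1/2$. By (ii), it contains a last iteration with $s<1-16\alpha$, and the remaining duration is $O(\delta)$. Over that remainder $\Delta U_5=O(\delta)$, hence $\Delta U_1=O(\delta)$. So the stage ends with $s\le1-16\alpha+O(\delta)$.

Over the four stages $U_1$ grows by less than $3$, so $1-3\eta\le\phi\le1$. Rescaling to $\phi=1$ changes $\rho$ by $O(\delta)$ and preserves $w\le p$. The new state is therefore ready.\hfill$\square$

\section{Proof of Proposition \ref{pr:soft}}\label{app:soft}

Put $\chi=\sigma^{-1}-1$ and $e=x^{k+1}-x^k$. The equation defining $\psi^k$ gives $\|e\|=\chi\psi^k$ and $\sigma M^k\le\psi^k\le M^k$. In particular only eligible blocks move. We have
\[
r^{k+1}=(r^k-e)+\big(\widehat x(x^{k+1})-\widehat x(x^k)\big).
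\]
Each block of the first term has norm at most $\psi^k$. The second term has norm at most $(1-\mu)\chi\psi^k$. Hence, for $\psi\le\psi^k$,
\[
\Big(\sum_i(E_i^{k+1}-\psi)_+^2\Big)^{1/2}\le\sqrt N(\psi^k-\psi)+(1-\mu)\chi\psi^k .
\]
The right side equals $\chi\psi$ when $\psi=\big(1-\mu\chi/(\chi+\sqrt N)\big)\psi^k$. So $\psi^{k+1}$ is at most this value. Iterating, and using $M^k\le\psi^k/\sigma$ and $\psi^0\le M^0$, gives the bound.\hfill$\square$

\end{document}
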